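# The Square-Root Law: Bounding the Worst-Case Cost of Blind Spots in Image Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised denoisers hide many pixels at once, although each prediction only needs its own pixel to be hidden. We determine the order of the worst-case cost of this practice. We consider population losses, bounded images with $m$ pixels, and pixelwise independent zero-mean noise satisfying an overlap condition, which covers Gaussian, Poisson and dropout noise. For every image prior, *Noise2Same* with $o(\sqrt m)$ masked pixels and a suitable weight and replacement asymptotically performs as well as the best $\mathcal J$-invariant denoiser. The square root cannot be improved. For masks of larger order, there are priors on which the best $\mathcal J$-invariant denoiser has vanishing error, while *Noise2Same* with its default weight returns an almost blank image.

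Our main result extends this limit to blind-spot architectures with arbitrary feature extractors and arbitrary fusion heads that read at most a small constant times $m$ bits per pixel. In the worst case, such a network needs $\Omega(\sqrt m)$ masked passes, or their equivalent, to improve on the blank image by a constant. This order also suffices to come within any fixed error of the $\mathcal J$-invariant optimum. Shifting the receptive field is equivalent to only $O(\log m)$ passes, and Bayesian post-processing does not close the gap.

## 1 Introduction

Deep image denoising was first developed with pairs of noisy and clean images. *Noise2Noise* [5] replaced the clean targets with noisy ones, and self-supervised methods [2, 3, 4] removed the need for pairs. These methods predict each pixel from the other pixels, a property known as $\mathcal J$-invariance.

The ideal predictor of this kind leaves out one pixel at a time. Running a network once per pixel is too expensive, so existing methods share computation in one of two ways. Mask-based methods [2, 3, 7] hide many pixels in the same pass. Architecture-based methods [4, 6] compute features that each ignore a large region, and fuse them at every pixel. Batson and Royer [2] leave the best choice of masks as an open question.

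Xie et al. [1] argue that enforcing strict $\mathcal J$-invariance reduces performance. Their *Noise2Same* uses an unrestricted network and penalizes the difference between its outputs on a full image and on a masked one. Their upper bound is valid for every mask size, but they keep masks sparse because masked pixels influence one another. This raises two questions. How large can the mask be before the bound stops being useful? And how much can a penalty gain over a blind spot that is built into the network?

Without noise, the first answer is discouraging. If the image is a uniform sign vector with product one, each pixel is determined by the others, yet a mask of two pixels makes both unpredictable.

In this work, we show that noise changes the answer from one pixel to $\sqrt m$ pixels. Under the assumptions of Section 2, masks of size $o(\sqrt m)$ are asymptotically free for every prior (Theorem 1). We then construct priors that attain this limit (Theorem 2) and on which *Noise2Same* collapses beyond it (Theorem 3). Finally, we show that fusing many receptive fields does not avoid the limit, unless the fusion head of a single pixel reads about as many bits as the entropy of the whole image (Theorem 4). On these priors, *Noise2Same* with sparse masks has error tending to zero, while the architecture of Laine et al. [4], with any backbone and $o(m)$ feature bits per pixel, has error tending to at least that of a blank image.

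## 2 Background and Related Studies

**Signal and Noise.** The clean image $y\in[-1,1]^m$, $m\ge2$, has an arbitrary distribution, called the prior. Given $y$, the noisy pixels $x_j\sim W_{y_j}$ are independent. Each $W_s$ has mean $s$ and variance at most $\sigma^2$. Throughout, we assume the following *overlap condition*: for some distribution $Q$,

$$\kappa:=\sup_{s\in[-1,1]}\chi^2(Q\,\|\,W_s)<\infty. \tag{1}$$

For Gaussian noise of variance $\sigma^2$, any centered Gaussian $Q$ with variance in $(0,2\sigma^2)$ works. For Poisson noise of bounded intensity, $Q$ can be the point mass at the zero count. For dropout noise, it can be the point mass at zero. The noise is fixed as $m$ grows, and constants in $O(\cdot)$ depend only on the noise.

**Blind-Spot Denoising.** The risk of a denoiser is $R(f)=\mathbb E\|f(x)-y\|^2/m$. For a set of pixels $T$ and $j\in T$, write

$$e_j(T)=\mathbb E\big(y_j-\mathbb E[y_j\mid x_{T^c}]\big)^2 .$$

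The best $\mathcal J$-invariant function is the leave-one-out denoiser $g(x)_j=\mathbb E[y_j\mid x_{-j}]$ [2]. We write $R^\star=R(g)$. The best risk that *Noise2Self* can reach with $N$ masked passes is

$$R_N=\min_{\mathcal J}\frac1m\sum_{J\in\mathcal J}\sum_{j\in J}e_j(J),$$

where $\mathcal J$ ranges over partitions of the pixels into at most $N$ masks.

**The Noise2Same Bound.** Let $J$ be a uniformly random set of $t$ pixels. Let $\tilde x^J$ be the image in which $x_J$ is replaced by values that depend only on $x_{J^c}$ and independent randomness. The loss of [1] is

$$\mathcal L_t(f)=\frac{\mathbb E\|f(x)-x\|^2}{m}+\lambda\,\mathcal I_t(f),\qquad 
\mathcal I_t(f)=\mathbb E_J\left[\frac{\mathbb E\|f(x)_J-f(\tilde x^J)_J\|^2}{t}\right]^{1/2}.$$

The vector $f(\tilde x^J)_J$ is uncorrelated with $(x-y)_J$. Cauchy–Schwarz therefore gives $\mathbb E\langle f(x),x-y\rangle/m\le\sigma\mathcal I_t(f)$, and expanding the square gives the bound of [1]:

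$$R(f)+\mathbb E\|x-y\|^2/m\le\mathcal L_t(f)\qquad\text{for }\lambda\ge2\sigma. \tag{2}$$

**Later Studies.** Jang et al. [8] adapt the invariance loss to correlated noise. UNSURE [9] and the survey [10] compare the ideal denoiser $g$ with estimators that know more about the noise. Our question is whether $g$ itself can be reached. Recent analyses of masked learning treat linear regression [11] and specific models of masked autoencoders [12], and the mask-ratio trade-off is discussed in [13]. We know of no earlier tight bound over all priors, for either the mask size or blind-spot architectures.

**Sources of Our Techniques.** The second-moment argument in Theorem 1 is the one behind the square-root laws of steganography and covert communication [14, 15], and it is related to sample amplification [16]. Our priors are alphabets in the sense of [2], chosen as random codes near capacity. Theorem 2 is a pixelwise counterpart of known results on channel dispersion and resolvability [17, 18]. That good codes yield no extrinsic information above capacity is also known [19], and random codes appear in the study of masked diffusion [20].

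Those results concern a single view of the data. Theorem 4 concerns many views, each useless alone, that together determine the image. This is a noisy form of the simultaneous-messages model [21]. Our main technical step is to reduce it to counting by means of the Poisson functional representation of Li and El Gamal [22].

## 3 Analysis of the Mask Size

In this section, we first show that sparse masks are harmless for every prior. We then construct priors that meet this limit and study *Noise2Same* on them.

### 3.1 Sparse Masks: How Many Pixels Can Be Hidden for Free?

**Theorem 1.** *Assume (1). The following hold for every prior on $[-1,1]^m$.*

*(a) For $1\le N\le m$,*
$$R_N\le R^\star+\frac{\sqrt{8\kappa m}}{N}.$$

*(b) Let $\lambda\ge2\sigma$, and fill masked pixels with independent draws from $Q$. If $\mathcal L_t(f)\le\inf\mathcal L_t+\varepsilon$, with the infimum over all measurable functions, then*
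$$R(f)\le R^\star+\lambda\left(\frac{8\kappa t^2}{m}\right)^{1/4}+\varepsilon .$$

Appendix A contains the proof. The idea is that $o(\sqrt m)$ randomly placed replacements cannot be told apart from noise, even by an observer who knows $y$. No locality or smoothness of the denoiser is needed. In part (a), $Q$ appears only in the proof, so the method need not know anything about the noise.

### 3.2 Random Alphabets: Can the Square Root Be Improved?

Let $Y$ be a uniform sign and $X\sim W_Y$. Let $P_0=(W_1+W_{-1})/2$ and $r(s,\cdot)=dW_s/dP_0$ for $s=\pm1$. Define

$$\imath=\ln r(Y,X),\qquad C=\mathbb E\,\imath,\qquad V=\operatorname{Var}\imath,\qquad \kappa_0=C^2/V,\qquad t_0=\sqrt{m/\kappa_0}.$$

Both $C$ and $V$ are positive and finite (Appendix B). We write $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Assume (1). Let $m$ be sufficiently large, let $0\le a\le\ln m$, and put $M=\lceil\exp(mC-a\sqrt{mV})\rceil$. There is a list of $M$ images in $\{-1,1\}^m$ such that, under the uniform prior on the list,*

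$$e_j(T)=\Phi\!\left(\frac{|T|}{t_0}-a\right)+O\!\left(\frac{\ln m}{\sqrt m}\right) \tag{3}$$

*simultaneously for all sets $T$ and all $j\in T$.*

Appendix B contains the proof. On this prior, the blank image $f=0$ has risk $1$, and $R^\star=\Phi(-a)+o(1)$. Only the size of a mask matters in (3), so grids, stratified masks and masks designed for the prior all behave alike. Together, the two theorems determine the worst-case cost of using $N$ passes.

**Corollary 1.** *Assume (1). There is $c>0$, depending on the noise, such that for large $m$ and $1\le N\le cm/\ln m$,*

$$\frac1{13}\min\left\{1,\frac{\sqrt{\kappa_0m}}N\right\}\ \le\ \sup_{\text{priors}}\,(R_N-R^\star)\ \le\ \min\left\{1,\frac{\sqrt{8\kappa m}}N\right\}.$$

*For Gaussian noise, $Q$ can be chosen so that $\kappa/\kappa_0$ is at most an absolute constant. The two sides then agree up to a factor independent of $m$, $N$ and $\sigma$.*

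Appendix C contains the proof.

### 3.3 Dense Masks: What Does Noise2Same Learn?

*Noise2Same* also feeds the full image to the network, so one might expect it to tolerate dense masks. We show that it does not. Call $f$ *scale-stationary* if $\mathcal L_t(f)<\infty$ and $\alpha=1$ is a local minimum of $\alpha\mapsto\mathcal L_t(\alpha f)$. This includes every finite-loss local minimizer of $\mathcal L_t$ over the parameters of a network with a linear last layer.

**Theorem 3.** *Take the prior of Theorem 2 and any replacement rule that does not read $x_J$. Let $v=\sqrt{1+\sigma^2}$ and*

$$\delta^2:=\max_{|J|=t,\ j\in J}\big(1-e_j(J)\big)=\Phi(a-t/t_0)+O(\ln m/\sqrt m).$$

*Let $f$ be scale-stationary.*

*(a) If $\lambda\ge2v$, then $\mathbb E\|f(x)\|^2/m\le\delta^2$, and hence $R(f)\ge(1-\delta)^2$.*

*(b) If $\lambda\ge2\sigma$, then $R(f)\ge\sigma^2(1-\delta)^2/(9v^4)$.*

Appendix D contains the proof. Under Gaussian noise, $v$ is the root mean square of a noisy pixel, so $\lambda=2v$ is the default weight $2$ of [1] in normalized units. Part (b) covers every weight allowed in (2).

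If $t/\sqrt m\to\infty$, the choice $a=\min\{\ln m,\ t/(2t_0)\}$ gives $R^\star\to0$ and $\delta\to0$. Thus the mask size in Theorem 1(b) cannot be raised to any order above $\sqrt m$. In particular, no fixed masking ratio is safe for all priors and image sizes.

## 4 The Lower Bound for Blind-Spot Networks

The results so far assume that each pixel is predicted from one masked view. Blind-spot architectures do more. The four half-planes of [4] together cover every pixel except the center, so they contain all the information used by $g$. In this section, we ask whether a network can extract it.

### 4.1 The Load: A Common Cost for Masks and Receptive Fields

**Definition 1.** A *blind-spot network of width $K$* assigns to each pixel $j$ a nonempty family $\mathcal T_j$ of sets containing $j$, and has outputs

$$f(x)_j=h_j\Big(\big(u_{j,T}(x_{T^c})\big)_{T\in\mathcal T_j}\Big).$$

The features $u_{j,T}$ are arbitrary measurable functions whose values are bit strings of fixed lengths, totalling at most $K$ for each $j$. The heads $h_j$ are arbitrary. The *load* of the network is

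$$\Lambda=\sum_{j=1}^m\ \sum_{T\in\mathcal T_j}\frac1{|T|}.$$

A computation that ignores $T$ can serve at most $|T|$ pixels, and the load charges each pixel its share. Hence a network with $N$ distinct sets $T$ has $\Lambda\le N$, whether or not the sets overlap. The load can also be much smaller than the number of distinct sets, as Section 5 shows.

The definition does not limit depth, parameter count or internal width. Some limit on $K$ is necessary, since otherwise two features could forward all pixels before and after $j$ to the head, to any precision.

### 4.2 Analysis of Feature Fusion

**Theorem 4.** *Assume (1). The prior in Theorem 2 can be chosen so that every blind-spot network of width $K\le\log_2(M/m^2)$ and load $\Lambda$ satisfies*

$$R(f)\ \ge\ 1-\varepsilon,\qquad \varepsilon=c_1(1+a)\,\frac{\Lambda+m^{1/3}}{\sqrt m},$$

*where $c_1$ depends only on the noise. If each head may also read the exact value $x_j$, the risk is still at least $(1-\sqrt\varepsilon)\,R_{\rm pix}$, where $R_{\rm pix}=\mathbb E(Y-\mathbb E[Y\mid X])^2>0$.*

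Appendix E contains the proof. The permitted width is $(1-o(1))\,Cm/\ln2$ bits for each pixel, which is almost enough to name the entire clean image. The second statement covers Bayesian post-processing with a known noise model: its result is asymptotically no better than denoising each pixel in isolation. Masks and replacements drawn independently of the image are covered by conditioning on them.

The order of the load is optimal. For fixed $\epsilon>0$, Theorem 1(a) and rounding give, for every prior, a network with load $\lceil\sqrt{8\kappa m}/\epsilon\rceil$, width $O(\log(1/\epsilon))$ and risk at most $R^\star+2\epsilon$. Conversely, for any load budget $\Lambda=o(\sqrt m)$, letting $a\to\infty$ slowly gives priors with $R^\star\to0$ and $R(f)\ge1-o(1)$.

The difficulty in the proof is that the features are arbitrary functions of noisy inputs, so there are too many of them to count. We couple the noise across all $M$ images so that, once a block of pixels is deleted, their noisy versions mostly coincide in large groups. Each feature then has few distinct inputs, and counting becomes possible. The coupling costs about $\ln m$ nats per block. A combinatorial lemma recovers this logarithm by letting many receptive fields share one block.

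## 5 Comparisons among Existing Methods

We now apply the theorems to $n\times n$ images, with $m=n^2$.

In the architecture of Laine et al. [4], the upward feature of a pixel in row $i$ ignores $(n-i+1)n$ pixels. This branch has load $\sum_{i=1}^n1/i$, so the four branches have $\Lambda\le4+2\ln m$. In dilated architectures [6], a branch ignores the sublattice of stride $d$ through the output pixel, and has load at most $d^2$.

Table 1 compares the methods on one sequence of priors.

**Table 1.** Risks as $m\to\infty$ on the priors of Theorems 2 and 4 with $a=\ln m$. The blank image has risk $1$. The last four rows allow any feature extractors and any head of width $o(m)$.

| Method | Condition | Risk |
|---|---|---|
| Leave-one-out denoiser | | $o(1)$ |
| *Noise2Same*, within $o(1)$ of the optimal loss | $t=o(\sqrt m)$, $\lambda=2v$, replacement $Q$ | $o(1)$ |
| *Noise2Same*, scale-stationary | fixed ratio $t/m$, $\lambda=2v$ | $1-o(1)$ |
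| *Noise2Self*, optimal | $N/\sqrt m\to\infty$ | $o(1)$ |
| Any fusion of $N$ masked passes | $N=o(\sqrt m/\ln m)$ | $\ge1-o(1)$ |
| Dilated branches [6] | fixed number and strides | $\ge1-o(1)$ |
| Shifted receptive fields [4] | | $\ge1-o(1)$ |
| The same, with post-processing | known noise model | $\ge R_{\rm pix}-o(1)$ |

The logarithm in the fifth row comes only from the choice of $a$.

The table gives a rigorous worst-case form of the thesis of [1], and it also locates the cause. On these priors, $\mathcal J$-invariance as a property of functions is harmless, since $g$ has vanishing risk. The loss comes from guaranteeing that property through shared receptive fields. A penalty with sparse masks avoids it, using two passes of an unrestricted function in training and one in testing.

## 6 Conclusion and Future Work

For bounded images and independent noise with overlap, we showed that $\sqrt m$ is the critical order of the mask size in *Noise2Same*, of the number of passes in *Noise2Self*, and of the load of blind-spot networks of sublinear width.

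Our results concern population losses and worst-case priors. The hard priors are random and exponentially large, and we do not claim that their optimal denoisers can be learned or evaluated efficiently. It remains open to prove Theorem 4 for an efficiently decodable prior. We also do not know whether the exponent $1/4$ in Theorem 1(b) is sharp, or whether fusion can improve the rate in Corollary 1 once $N\gg\sqrt m$.

## Broader Impact

This work is theoretical. It shows that dense masks or restricted receptive fields can remove recoverable structure even with unlimited training data. In scientific imaging, a featureless self-supervised reconstruction should therefore not be taken as proof that no signal is present.

## Appendix A Proof of Theorem 1

Fix $y$ and $j$. Let $J=\{j\}\cup A$, where $A$ is a uniform set of $t-1$ other pixels. Let $P$ and $\tilde P$ be the laws of $x_{-j}$ and $\tilde x^J_{-j}$, with replacements drawn from $Q$ and with $A$ averaged out.

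Put $q_i=(dQ/dW_{y_i})(x_i)$. Then $d\tilde P/dP=\mathbb E_A\prod_{i\in A}q_i$. Under $P$, the $q_i$ are independent, with mean $1$ and second moment at most $1+\kappa$. For an independent copy $A'$ of $A$,

$$\mathbb E_P\Big(\frac{d\tilde P}{dP}\Big)^2\le\mathbb E(1+\kappa)^{|A\cap A'|}=\mathbb E_A\sum_{S\subseteq A}\kappa^{|S|}\Pr(S\subseteq A')\le\Big(1+\kappa\frac{t-1}{m-1}\Big)^{t-1}.$$

By Jensen's inequality, $\mathrm{KL}(\tilde P\|P)\le\kappa(t-1)^2/(m-1)$. By Pinsker's inequality, the total variation distance is at most $(t-1)\sqrt{\kappa/(2(m-1))}$.

Choose a version of $g$ with values in $[-1,1]$, so that each squared error lies in $[0,4]$. Averaging over $y$ gives

$$\mathbb E_{J\ni j}\,\mathbb E\big(g(\tilde x^J)_j-y_j\big)^2\le e_j(\{j\})+(t-1)\sqrt{\frac{8\kappa}{m-1}}. \tag{4}$$

**Part (a).** Choose a uniformly random partition into $N$ masks whose sizes differ by at most one. Given its size $t$, the mask containing $j$ is uniform among such sets, and $t-1\le(m-1)/N$. Since $g(\tilde x^J)_j$ is a randomized function of $x_{J^c}$, its error is at least $e_j(J)$. Averaging (4) over $j$ proves the bound for the random partition, and hence for the best one.

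**Part (b).** The residual $y_j-g(x)_j$ is orthogonal to every bounded function of $x_{-j}$ and independent randomness. Thus, for $j\in J$,

$$\mathbb E\big(g(x)_j-g(\tilde x^J)_j\big)^2=\mathbb E\big(g(\tilde x^J)_j-y_j\big)^2-e_j(\{j\}).$$

Jensen's inequality, (4) and $(t-1)^2/(m-1)\le t^2/m$ give $\mathcal I_t(g)^2\le t\sqrt{8\kappa/m}$. Since $g$ is $\mathcal J$-invariant,

$$\mathcal L_t(g)=R^\star+\mathbb E\|x-y\|^2/m+\lambda\mathcal I_t(g).$$

Combining $\mathcal L_t(f)\le\mathcal L_t(g)+\varepsilon$ with (2) proves the claim. ∎

## Appendix B Proof of Theorem 2

### B.1 Notation

We have $\imath\le\ln2$ and $\Pr(\imath\le-z)\le e^{-z}$, so all moments of $\imath$ are finite. The mutual information $C$ is positive because $W_1\ne W_{-1}$. By (1), the densities $r(1,\cdot)$ and $r(-1,\cdot)$ are both positive on a set of positive $P_0$-measure. If $V$ were zero, both would equal $e^C>1$ there, although their sum is $2$. Hence $V>0$. The same overlap gives $R_{\rm pix}>0$.

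Let $\imath_1,\dots,\imath_m$ be independent copies of $\imath$, and write $S(A)=\sum_{i\in A}\imath_i$. Draw the list $y^1,\dots,y^M$ independently and uniformly from $\{-1,1\}^m$. For large $m$, we have $e^{mC/2}\le M\le2^m$.

A *configuration* consists of the following data:

- a pixel $j$;
- disjoint, possibly empty, blocks $B_1,\dots,B_k\subseteq[m]\setminus\{j\}$, where $1\le k\le m$;
- integers $K_i\ge0$ with $\sum_iK_i\le\log_2(M/m^2)$.

Put $A_i=[m]\setminus(B_i\cup\{j\})$. Let $\mathcal F$ be the class of functions

$$F(x)=h\big(u_1(x_{A_1}),\dots,u_k(x_{A_k})\big)\in[-1,1],$$

where $u_i$ is measurable with values in $\{0,1\}^{K_i}$. The least error in this class is

$$\Gamma=\inf_{F\in\mathcal F}\frac1M\sum_{w=1}^M\mathbb E\big[(F(x)-y^w_j)^2\mid y=y^w\big],$$

which is a function of the random list.

### B.2 The Coupling Lemma

**Lemma 1.** *For every configuration,*

$$\mathbb E\,\Gamma\ \ge\ \Pr\Big(\max_{1\le i\le k}S(A_i)\le\ln M-(k+6)\ln(2m)\Big)-\frac5m .$$

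*Proof.* **Step 1: coupling the noise.** Let $B_0$ consist of the pixels outside $\{j\}\cup B_1\cup\dots\cup B_k$. For $l=0,\dots,k$, let $\Pi_l$ be a Poisson process of points $(z,\tau)\in\mathbb R^{B_l}\times(0,\infty)$ with intensity $P_0^{\otimes B_l}\otimes d\tau$. These processes are independent of each other and of the list. Define

$$r^w_l(z)=\prod_{i\in B_l}r(y^w_i,z_i),$$

with empty products equal to $1$. Following [22], let $(z^w_l,\tau^w_l)$ be the point of $\Pi_l$ minimizing $\tau/r_l^w(z)$. The same processes are used for all $w$.

Condition on the list. By the Poisson mapping theorem, the points $(z,\tau/r^w_l(z))$ with $r^w_l(z)>0$ form a Poisson process with intensity $\big(\bigotimes_{i\in B_l}W_{y^w_i}\big)\otimes d\tau$. Therefore $z_l^w$ has law $\bigotimes_{i\in B_l}W_{y_i^w}$, and $\tau_l^w/r_l^w(z_l^w)$ is exponential with mean $1$.

The concatenation $x^w=(z^w_0,\dots,z^w_k)$ thus has the law of $x_{-j}$ given $y=y^w$. Write $\xi_w=y^w_j$. Moving the infimum inside the expectation gives

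$$\mathbb E\,\Gamma\ge\mathbb E\inf_{F\in\mathcal F}\frac1M\sum_w\big(F(x^w)-\xi_w\big)^2. \tag{5}$$

The inner infimum is measurable, since it depends only on the signs $\xi_w$ and on which of the vectors $x^w_{A_i}$ coincide. The construction never uses pixel $j$, so the signs are independent of all other variables above.

**Step 2: good images.** Put $U=M/m^{k+4}$. Call $w$ *good* if

$$\prod_{l\in\{0,\dots,k\}\setminus\{i\}}(1+\tau^w_l)\le U\qquad\text{for every }i=1,\dots,k .$$

Fix $w$. The pairs $(y^w_i,x^w_i)$, $i\neq j$, are independent copies of $(Y,X)$. We may therefore identify $\prod_{l\ne i}r^w_l(z^w_l)$ with $e^{S(A_i)}$, jointly in $i$.

The ratios $(1+\tau_l^w)/r_l^w(z_l^w)$ are independent across $l$. Each has mean at most $2$, because $\mathbb E[1/r_l^w(z_l^w)]\le1$. By Markov's inequality and a union bound, with probability at least $1-k/m^2$,

$$\prod_{l\ne i}(1+\tau_l^w)\le m^22^ke^{S(A_i)}\qquad\text{for all } i.$$

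If $S(A_i)\le\ln M-(k+6)\ln(2m)$, the right side is at most $U$. Writing $p$ for the probability in the lemma, we obtain

$$\Pr(w\text{ is good})\ge p-1/m. \tag{6}$$

**Step 3: few distinct views.** Let $Z_i$ be the number of distinct vectors $x^w_{A_i}$ among good $w$. Each such vector is determined by $k$ points, one from each $\Pi_l$ with $l\ne i$, satisfying $\prod_l(1+\tau_l)\le U$. The indicator of this inequality is at most $\big(U/\prod_l(1+\tau_l)\big)^{1+1/m}$. Summing over all tuples of points and using independence,

$$\mathbb EZ_i\le U^{1+1/m}\Big(\int_0^\infty(1+\tau)^{-1-1/m}\,d\tau\Big)^k=U^{1+1/m}m^k\le\frac{2M}{m^4}. \tag{7}$$

The last step uses $U\le2^m$.

**Step 4: counting.** Condition on everything except the signs. For every $F$,

$$\sum_w\big(F(x^w)-\xi_w\big)^2\ge\#\{w\text{ good}\}-2\sum_{w\text{ good}}\xi_wF(x^w). \tag{8}$$

The last sum is linear in the values of $h$, so its supremum is attained with $h\in\{-1,1\}$. On the good images, $u_i$ has at most $2^{K_iZ_i}$ possible restrictions. The head has at most $M/m^2$ possible inputs. Hence there are at most $2^D$ sign vectors $(F(x^w))_{w\text{ good}}$, where

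$$D=\sum_iK_iZ_i+M/m^2 .$$

By (7) and $\sum_iK_i\le m$, we have $\mathbb ED\le2M/m^2$.

Massart's lemma states that, for a set of at most $2^D$ vectors of norm at most $\sqrt M$, the largest inner product with independent uniform signs has mean at most $\sqrt{2MD\ln2}$. With Jensen's inequality, this gives

$$\mathbb E\sup_F\sum_{w\text{ good}}\xi_wF(x^w)\le\frac{2M}m .$$

Substituting this and (6) into (8) and (5) gives $\mathbb E\Gamma\ge p-5/m$. ∎

### B.3 Choosing the List

We also need an upper bound on $e_j(T)$. Consider the estimator that looks for an image $y^w$ with

$$\prod_{i\notin T}r(y^w_i,x_i)>mM.$$

It outputs $y^w_j$ for the first such image, and $0$ if there is none. For an index $w$ other than the true one, the product has mean $1$. By Markov's inequality, some wrong index passes the test with probability at most $1/m$. When none does, the loss is $0$ if the true index passes and $1$ otherwise. Averaging over lists,

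$$\mathbb E\,e_j(T)\le\Pr\big(S(T^c)\le\ln M+\ln m\big)+4/m. \tag{9}$$

Each quantity $\Gamma$ or $e_j(T)$ is an infimum of averages of $M$ terms in $[0,4]$. Changing one image therefore changes it by at most $4/M$. By McDiarmid's inequality, it deviates from its mean by more than $1/m$ with probability at most $2\exp(-M/(8m^2))$.

There are only $\exp(O(m\ln m))$ configurations and pairs $(j,T)$, while $M\ge e^{mC/2}$. For large $m$, some list thus makes all these quantities lie within $1/m$ of their means. **We fix this list for Theorems 2, 3 and 4.**

### B.4 Deriving Equation (3)

Take the configuration with $k=1$, $B_1=T\setminus\{j\}$ and $K_1=\lceil\log_2m\rceil$. Rounding $\mathbb E[y_j\mid x_{T^c}]$ to $K_1$ bits shows that $\Gamma\le e_j(T)+O(1/m)$. Lemma 1 and (9) now give

$$\Pr\big(S(T^c)\le\ln M-7\ln(2m)\big)-O(1/m)\ \le\ e_j(T)\ \le\ \Pr\big(S(T^c)\le\ln M+\ln m\big)+O(1/m).$$

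Suppose first that $|T|\le3t_0\ln m$. The Berry–Esseen theorem approximates the distribution function of $S(T^c)$ by the normal one with uniform error $O(m^{-1/2})$. Both probabilities therefore equal

$$\Phi\left(\frac{|T|C-a\sqrt{mV}}{\sqrt{(m-|T|)V}}\right)+O\Big(\frac{\ln m}{\sqrt m}\Big).$$

Here $\sqrt{m/(m-|T|)}=1+O(\ln m/\sqrt m)$. Since $z\Phi'(z)$ is bounded, replacing $m-|T|$ by $m$ costs another $O(\ln m/\sqrt m)$. This proves (3) for these sets.

At $|T|=\lfloor3t_0\ln m\rfloor$, both $e_j(T)$ and $\Phi(|T|/t_0-a)$ are $1-O(\ln m/\sqrt m)$. Both are nondecreasing as $T$ grows and are at most $1$. Hence (3) also holds for all larger sets. ∎

## Appendix C Proof of Corollary 1

The upper bound follows from Theorem 1(a) and $R_N\le1$.

For the lower bound, take $a=0$. In any partition into at most $N$ masks, at least half of the pixels lie in masks of size at least $m/(2N)$. All pixels satisfy $e_j(J)\ge e_j(\{j\})$. Using (3) and $\Phi(z)-\frac12\ge\frac13\min\{1,z\}$ for $z\ge0$,

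$$R_N-R^\star\ge\frac12\Big[\Phi\Big(\frac{m}{2Nt_0}\Big)-\frac12\Big]-O\Big(\frac{\ln m}{\sqrt m}\Big)\ge\frac1{12}\min\Big\{1,\frac{\sqrt{\kappa_0m}}N\Big\}-O\Big(\frac{\ln m}{\sqrt m}\Big).$$

For small $c$ and large $m$, the error term is absorbed by replacing $1/12$ with $1/13$.

**Gaussian noise.** Put $\theta(z)=\tanh(z/\sigma^2)$, so that $r(\pm1,z)=1\pm\theta(z)$. Let $\eta=\mathbb E_{P_0}\theta^2=1-R_{\rm pix}$, and choose

$$dQ=\frac{1-\theta^2}{1-\eta}\,dP_0 .$$

Since $\theta$ is odd and $P_0$ is symmetric,

$$1+\chi^2(Q\|W_{\pm1})=\frac{\mathbb E_{P_0}[(1-\theta^2)(1\mp\theta)]}{(1-\eta)^2}=\frac1{1-\eta}.$$

The reciprocal of a Gaussian density is convex in its mean. The supremum in (1) is thus attained at $s=\pm1$, and $\kappa=\eta/(1-\eta)$.

Next, $\frac12\sum_\pm(1\pm\theta)\ln(1\pm\theta)\ge\theta^2/2$ gives $C\ge\eta/2$. The inequality $z\ln^2z\le(z-1)^2$ gives $V\le\mathbb E\imath^2\le\eta$.

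We claim that also $V\le c_2(1-\eta)$ for an absolute constant $c_2$. For $\sigma\ge1$, this holds because $V\le1$ and $R_{\rm pix}$ is positive and nondecreasing in $\sigma$. For $\sigma\le1$, the variable $L=2YX/\sigma^2$ has density $c_\sigma e^{z/2-\sigma^2z^2/8}$, and $\imath=\ln2-\ln(1+e^{-L})$. Therefore

$$V\le c_\sigma\int_{\mathbb R}\ln^2(1+e^{-z})\,e^{z/2}\,dz,\qquad 1-\eta\ge c_\sigma e^{-1/8}\int_0^1\operatorname{sech}^2(z/2)\,dz .$$

Both integrals are finite, positive and independent of $\sigma$, which proves the claim.

It follows that $V=(1-\eta)V+\eta V\le(1+c_2)\eta(1-\eta)$. Hence $\kappa_0\ge\kappa/(4(1+c_2))$. ∎

## Appendix D Proof of Theorem 3

In this proof, write $\langle A,B\rangle_*=\mathbb E\langle A,B\rangle/m$, with norm $\|\cdot\|_*$, and abbreviate $f=f(x)$. Then $\|y\|_*=1$, $\langle y,x-y\rangle_*=0$ and $\|x\|_*\le v$.

For $j\in J$, put $\mu^J_j=\mathbb E[x_j\mid x_{J^c}]=\mathbb E[y_j\mid x_{J^c}]$. We have $\mathbb E(\mu_j^J)^2=1-e_j(J)\le\delta^2$ and $\mathbb E(x_j-\mu_j^J)^2\le v^2$. The variable $f(\tilde x^J)_j$ is orthogonal to $x_j-\mu^J_j$, so

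$$\mathbb E[f(x)_jx_j]=\mathbb E\big[(f(x)_j-f(\tilde x^J)_j)(x_j-\mu^J_j)\big]+\mathbb E[f(x)_j\mu_j^J].$$

Average over $j\in J$, apply Cauchy–Schwarz, and then average over $J$. This gives

$$\langle f,x\rangle_*\le v\,\mathcal I_t(f)+\delta\|f\|_* . \tag{10}$$

Since $\mathcal I_t(\alpha f)=\alpha\mathcal I_t(f)$ for $\alpha>0$, differentiating $\mathcal L_t(\alpha f)$ at $\alpha=1$ gives

$$\langle f,x-f\rangle_*=\tfrac\lambda2\,\mathcal I_t(f). \tag{11}$$

**Part (a).** For $\lambda\ge2v$, (10) and (11) give $\|f\|_*^2\le\delta\|f\|_*$. Thus $\|f\|_*\le\delta$ and $\|f-y\|_*\ge1-\delta$.

**Part (b).** Put $\rho=\|f-y\|_*$. Since $\|x-2y\|_*=\|x\|_*\le v$,

$$\langle f,x-f\rangle_*=\langle f-y,\,x-2y\rangle_*-\rho^2\le v\rho .$$

Also $\langle f,x\rangle_*\ge1-v\rho$ and $\|f\|_*\le1+\rho$. For $\lambda\ge2\sigma$, (10) and (11) therefore give

$$v\rho\ge\frac\sigma v\big(1-v\rho-\delta(1+\rho)\big).$$

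Rearranging, $\sigma(1-\delta)\le(v^2+\sigma v+\sigma\delta)\rho\le3v^2\rho$. ∎

## Appendix E Proof of Theorem 4

Lemma 1 requires disjoint blocks, whereas the sets in $\mathcal T_j$ may overlap arbitrarily. The next lemma connects the two. Call $m/|T|$ the *weight* of a set $T$.

**Lemma 2.** *Let $m$ be large and $m^{1/3}\le\ell\le\sqrt m$. Put $b=\lfloor m/(16\ell)\rfloor$ and $d=\lfloor\frac14\log_2m\rfloor$. For any family of subsets of $[m]$ with total weight at most $\ell$, and any pixel $j$, there are $k\le2\ell/d+d$ disjoint blocks of size $b$, avoiding $j$, such that every set in the family contains a block.*

*Proof.* We choose blocks one at a time, assigning each set to a block that it contains. Call a pixel used if it is $j$ or belongs to a chosen block.

First consider the sets of size less than $m/d$, in increasing order of size. The $i$-th of them satisfies $i\,m/|T|\le\ell$, so $|T|\ge16ib$. It therefore contains $b$ unused pixels, which we take as its block. Each of these blocks is assigned weight more than $d$.

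All remaining sets have size at least $m/d$. While at least $d$ of them are unassigned, we proceed as follows, maintaining that every chosen block has been assigned weight at least $d/2$. There are then at most $2\ell/d$ blocks, so at most $m/(8d)+1$ pixels are used.

Pick $d$ unassigned sets. Membership in these sets divides the unused pixels into at most $2^d$ classes. For this round, discard the classes with fewer than $b$ pixels. They contain at most $2^db\le m^{11/12}$ pixels in total. For large $m$, at most $m/(2d)$ pixels are used or discarded, so each picked set retains at least half of its pixels. Hence

$$\sum_{i\text{ retained}}\ \ \sum_{\text{picked }T\ni i}\frac m{|T|}\ \ge\ \frac{dm}2 .$$

Some retained pixel therefore lies in picked sets of total weight at least $d/2$. Choose $b$ pixels of its class as a new block, and assign those sets to it.

When this process stops, fewer than $d$ sets remain. Give each its own block. This is possible because $m/(8d)+1+db\le m/d$ for large $m$. The total number of blocks is at most $2\ell/d+d$. ∎

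**The bound at one pixel.** Clipping outputs to $[-1,1]$ does not increase the risk, so assume they lie in this interval. Fix $j$ and put

$$\ell_j=\sum_{T\in\mathcal T_j}\frac m{|T|},\qquad \ell=\max\{\ell_j,\ m^{1/3}\}.$$

We show that

$$\mathbb E\big(f(x)_j-y_j\big)^2\ge1-c_1(1+a)\,\ell/\sqrt m. \tag{12}$$

Let $c\in(0,1]$ be a small constant, chosen below. If $\ell>c\sqrt m/(1+a)$, then (12) is trivial for $c_1\ge1/c$.

Otherwise, apply Lemma 2 to $\mathcal T_j$. Concatenate the features whose sets are assigned to the same block $B_i$. The result depends only on $x_{A_i}$, because each of those sets contains $B_i\cup\{j\}$. Thus $f(x)_j$ belongs to the class $\mathcal F$ of a configuration. By Lemma 1 and our choice of list, its error is at least

$$\Pr\Big(\max_iS(A_i)\le\ln M-\gamma\Big)-\frac6m,\qquad \gamma=(k+6)\ln(2m).$$

The bound on $k$ gives $\gamma=O(\ell+\ln^2m)=O(\sqrt m)$. Also,

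$$b\ge\frac m{32\ell}\ge\frac{(1+a)\sqrt m}{32c}.$$

We can therefore choose $c$, depending only on the noise, so that $\gamma+a\sqrt{mV}\le bC/4$.

Suppose that $S([m]\setminus\{j\})\le mC+bC/4$ and that $S(B_i)\ge bC/2$ for all $i$. Then, for every $i$,

$$S(A_i)=S([m]\setminus\{j\})-S(B_i)\le mC-bC/4\le\ln M-\gamma .$$

By Chebyshev's inequality and $k\le m/b$, these conditions fail with probability at most

$$\frac{16mV}{b^2C^2}+\frac{4kV}{bC^2}\le\frac{20mV}{b^2C^2}=O\Big(\frac{\ell^2}m\Big).$$

Since $1\le\ell\le\sqrt m$, this proves (12).

**Averaging over pixels.** We have $\frac1m\sum_j\ell_j=\Lambda$. Averaging (12) over $j$ gives $R(f)\ge1-\varepsilon$.

**Post-processing.** Let $\mu_j$ be the conditional mean of $y_j$ given the features of pixel $j$. It is itself an allowed head, with error $1-\mathbb E\mu_j^2$. The first part therefore gives $\frac1m\sum_j\mathbb E\mu_j^2\le\varepsilon$.

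Given the features, each value of $y_j\in\{-1,1\}$ has probability at least $(1-|\mu_j|)/2$. Given the features and $y_j$, we still have $x_j\sim W_{y_j}$. Every function of the features and $x_j$ thus has conditional error at least $(1-|\mu_j|)R_{\rm pix}$. Taking expectations, averaging over $j$ and applying Cauchy–Schwarz gives risk at least $(1-\sqrt\varepsilon)R_{\rm pix}$. ∎
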